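\documentclass[10pt]{article}

\usepackage{amsfonts,amsmath,amssymb,dsfont,amsthm,natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\ddr}{\mathrm{d}}
\newcommand{\edr}{\mathrm{e}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Indic}{\mathds{1}}
\newcommand{\C}{\mathcal{C}}

\allowdisplaybreaks

\begin{document}

\title{\bfseries Sharp bounds for the expected number of distinct values in a sample from a stick-breaking process with a given marginal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Dirichlet process and the geometric stick-breaking process can both be built from uniform length variables, independent in the first case and all equal in the second. Yet the mean number of distinct values in a sample of size $n$ grows like $\log n$ for one and like $\frac12(\log n)^2$ for the other. We determine how far dependence can move this mean when the length variables have a common distribution $\pi$ on $(0,1)$. For every $\pi$ and every $n$, no dependence structure exceeds the geometric process by more than one, and one is the best universal constant. Hence the two-term expansions of De Blasi, Mena and Pr\"unster also describe the supremum over all dependence structures. At the other end, if $\log(1-p)$ is $\pi$-integrable, the infimum of the mean is asymptotic to $\kappa\log n$, where $\kappa$ is given by the potential measure of a subordinator. This is below the value for independent length variables unless $\pi$ is a point mass. For the marginal of the Dirichlet process with total mass $\theta$, the subordinator is Dickman's and $\kappa\approx0.7565\,\theta$. A single process attains $\kappa$ along a subsequence of sample sizes, but none stays below the independent case by a fixed factor for all large $n$.
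\end{abstract}

\section{Introduction}
\label{sec:intro}

A stick-breaking process is a random probability measure
\begin{equation}\label{eq:SB}
  \tilde p=\sum_{j\geq1}w_j\delta_{x_j},\qquad
  w_j=W_j\prod_{\ell<j}(1-W_\ell).
\end{equation}
The \emph{length variables} $W_j$ take values in $(0,1)$. The atoms $x_j$ are independent of them, and are independent and identically distributed (iid) with a nonatomic law. Let $K_n$ be the number of distinct values among $n$ draws from $\tilde p$. When $\tilde p$ serves as a Bayesian nonparametric prior, $\E(K_n)$ is the number of species, or of mixture components, that the prior expects to see. Its growth is therefore one of the main criteria for choosing a model.

Suppose that every $W_j$ has the same distribution $\pi$. Two cases are well understood. The first is that of independent length variables, known as the Bernoulli sieve. If
\begin{equation}\label{eq:mu}
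  \mu=\int_0^1|\log(1-p)|\,\pi(\ddr p)
\end{equation}
is finite, then $K_n$ is of size $\mu^{-1}\log n$, and its finer behavior is governed by renewal theory \citep{Gne04,GIM10}. The beta distribution $\pi=\mathrm{be}(1,\theta)$ gives the Dirichlet process \citep{Set94}, with $\E(K_n)\sim\theta\log n$ \citep{KH73}. The second case is the geometric stick-breaking process of \citet{FMW10}, where all the $W_j$ equal a single variable $p\sim\pi$. We write $K_n^*$ for its number of distinct values. Building on \citet{Kar67}, \citet{DMP22} derived two-term expansions of $\E(K_n^*)$ for the priors
\begin{equation}\label{eq:pim}
  \pi_m(\ddr p)=\frac{(\log1/p)^m}{m!}\,\ddr p,\qquad m=0,1,2,\ldots
\end{equation}
The leading term is $(\log n)^{m+2}/(m+2)!$. Since independent length variables with the same marginal give only the order $\log n$, the extra factor $(\log n)^{m+1}$ is an effect of dependence.

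Several classes of priors interpolate between these two cases while keeping the marginal fixed. They use Beta-Binomial chains \citep{GMN20}, exchangeable sequences \citep{GM23} or general Markov chains \citep{GLMP26}. In a numerical study of a family driven by a Dirichlet process, \citet{GM23} found the slowest growth of $\E(K_n)$ at the independent end and the fastest at the geometric end. This raises two questions. Can another form of dependence extract from $\pi$ a faster growth than the one found by \citet{DMP22}? And can dependence produce fewer distinct values than independence? We are not aware of earlier sharp bounds in either direction.

In this paper we answer both questions over the class $\C(\pi)$ of \emph{all} laws of $(W_j)_{j\geq1}$ with one-dimensional marginals $\pi$. In Theorem \ref{th:upper} we prove that
\begin{equation}\label{eq:main1}
  \E(K_n^*)\ \leq\ \sup_{\C(\pi)}\E(K_n)\ \leq\ \E(K_n^*)+1
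  \qquad\text{for every $\pi$ and every $n$.}
\end{equation}
So the geometric process cannot be improved upon by more than one distinct value. No smaller constant works for all $\pi$ and $n$, cf.\ Proposition \ref{prop:sharp}. It is classical that comonotone variables maximize sums in the convex order \citep{MN79} and, more generally, maximize the mean of supermodular functions \citep{Tch80}. These results do not apply directly, because by Proposition \ref{prop:sharp} the geometric process need not be an exact maximizer. Our tool is a deterministic inequality, Theorem \ref{th:path}, which bounds the conditional mean of $K_n$ by a sum of functions of the individual length variables.

For the second question we assume $\mu<\infty$. In Theorem \ref{th:lower} we prove that
\begin{equation}\label{eq:main2}
  \inf_{\C(\pi)}\E(K_n)\sim\kappa\log n,\qquad
  \kappa=\int_0^\infty\E(1-Z_t)_+\,\ddr t,
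\end{equation}
where $Z$ is the driftless subordinator whose L\'evy tail is the upper quantile function of $|\log(1-p)|$. We have $\kappa<1/\mu$ unless $\pi$ is a point mass, so independence is not extremal. However, every fixed law in $\C(\pi)$ satisfies $\limsup\E(K_n)/\log n\geq1/\mu$. As in \citet{GIM10}, we compare $K_n$ with a first passage time. The closest bound for that time that we know of is the general inequality of \citet{BPS15}, which gives the smaller constant $1/(2\mu)$. Our extremal process adapts an idea from preemptive scheduling, the rule that puts the job with the shortest remaining processing time on the fastest machine; see \citet[Chapter 5]{Pin16}.

For uniform length variables the two results combine into
$$
  \bigg(\int_0^\infty\frac{\edr^{-\gamma t}}{\Gamma(t+2)}\,\ddr t\bigg)\log n+o(\log n)
  \ \leq\ \E(K_n)\ \leq\ \frac12(\log n)^2+o(\log n),
$$
uniformly over all dependence structures, and both sides are best possible up to the remainders. The integral is approximately $0.7565$. We do not determine the second order term in \eqref{eq:main2}, nor the exact position of the supremum within the unit interval in \eqref{eq:main1} for a fixed $\pi$.
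\medskip

{\it Layout of the paper.}\quad Section \ref{sec:2} sets up the problem and states the deterministic inequality. Section \ref{sec:3} proves \eqref{eq:main1} and its sharpness. Section \ref{sec:4} proves \eqref{eq:main2} and constructs the extremal process. The proofs of Theorem \ref{th:path} and Lemma \ref{lemma:U} are in the \hyperref[appn]{Appendix}.
\medskip

{\it Notation.}\quad We write $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. The smallest integer not less than $a$ is $\lceil a\rceil$, and the fractional part of $a$ is $\langle a\rangle\in[0,1)$. The Euler--Mascheroni constant is $\gamma$. For an event $A$ we set $\E(Y;A)=\E(Y\Indic_A)$. A star marks quantities that refer to the geometric process.

\section{Occupancy problem and first passage times}
\label{sec:2}

Fix a distribution $\pi$ on $(0,1)$ and a law in $\C(\pi)$. Put
$$
  \xi_j=-\log(1-W_j),\qquad S_0=0,\qquad S_j=\xi_1+\cdots+\xi_j,
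$$
so that $w_j=\edr^{-S_{j-1}}-\edr^{-S_j}$. Each $\xi_j$ is distributed as $\xi=-\log(1-p)$ with $p\sim\pi$, and $\mu=\E(\xi)$. For $\varepsilon>0$, the probability that $\xi_j>\varepsilon$ infinitely often is at least $\Prob(\xi>\varepsilon)$, which tends to one as $\varepsilon\to0$. Hence $S_j\to\infty$ and $\sum_jw_j=1$ almost surely, whatever the dependence.

Given $W=(W_j)_{j\geq1}$, the variable $K_n$ counts the occupied boxes in an infinite occupancy scheme; see \citet{GHP07} for a survey. Thus
\begin{equation}\label{eq:gn}
  \E(K_n\mid W)=\sum_{j\geq1}g_n(w_j),\qquad g_n(w)=1-(1-w)^n .
\end{equation}
Since $g_n(w)\leq1\wedge nw$,
\begin{equation}\label{eq:cut}
  \E(K_n\mid W)\leq k+n\edr^{-S_k}\qquad\text{for all }k\geq0.
\end{equation}

We view $S_j$ as the position at time $j$ of a particle that moves with speed $\xi(t)=\xi_{\lceil t\rceil}$. For $u>0$, let $T(u)$ be the time at which it reaches $u$, and let $N(u)$ be the corresponding index:
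$$
  \int_0^{T(u)}\xi(t)\,\ddr t=u,\qquad N(u)=\lceil T(u)\rceil=\min\{j:S_j\geq u\}.
$$
By \eqref{eq:cut},
\begin{equation}\label{eq:KN}
  \E(K_n)\leq\E N(\log n)+1 .
\end{equation}
For the reverse comparison, let $0<\varepsilon<1/2$ and $u=(1-2\varepsilon)\log n$. If $j\leq N(u)$ and $W_j\geq n^{-\varepsilon}$, then $w_j\geq n^{\varepsilon-1}$. Therefore, for every integer $k\geq1$,
\begin{equation}\label{eq:NK}
  \E(K_n)\geq\big(1-\edr^{-n^\varepsilon}\big)
  \Big(\E\big(N(u)\wedge k\big)-k\,\Prob(p<n^{-\varepsilon})\Big).
\end{equation}

These two inequalities are enough for Section \ref{sec:4}. They are not enough for \eqref{eq:main1}: for the geometric process with any of the priors \eqref{eq:pim}, $\E N(u)$ is infinite. What we need instead is the following statement, which involves no randomness.

\begin{theorem}\label{th:path}
Let $(\xi_j)_{j\geq1}$ be positive numbers with infinite sum, and define $w_j$ and $\xi(t)$ as above. Let $0<x\leq1$ and $\tau(v)=v^{-1}\log(v/x)$. Then
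\begin{equation}\label{eq:path}
  \sum_{j\geq1}(w_j\wedge x)\ \leq\ x+x\int_x^\infty\int_0^{\tau(v)}
  \Indic\big(\xi(t)\leq v\big)\,\ddr t\,\frac{\ddr v}{v}.
\end{equation}
\end{theorem}

The mean of the right-hand side depends only on the marginal laws of the $\xi_j$. The idea of the proof is as follows. Call a step fast if its speed exceeds $v$. The distance that the particle covers in fast steps before reaching a level $L$ is at least $v$ times the time it spends in fast steps before time $L/v$. Taking $L=\log(v/x)$ and integrating over $v$ gives a continuous-time version of \eqref{eq:path} with no additive term. In discrete time an error appears at every step during which $\xi(t)\exp(-\int_0^t\xi(s)\ddr s)$ crosses $x$, and there may be many such steps. The first of them, however, leaves enough slack to keep the total error at most $x$. The full proof is in the \hyperref[appn]{Appendix}.

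\section{Upper bound and the geometric process}
\label{sec:3}

Let $w_j^*=p(1-p)^{j-1}$, with $p\sim\pi$, be the frequencies of the geometric process. We prove \eqref{eq:main1} in a stronger form, which holds for other concave functions and in the increasing convex order.

\begin{theorem}\label{th:upper}
Let $\pi$ be any distribution on $(0,1)$, and let $(W_j)_{j\geq1}$ have any law in $\C(\pi)$. Then
\begin{equation}\label{eq:upper}
  \E(K_n)\leq\E(K_n^*)+1\qquad\text{for all }n\geq1 .
\end{equation}
More generally, let $g$ be continuous, concave and nondecreasing on $[0,1]$ with $g(0)=0$, and let $\varphi$ be convex and nondecreasing on $[0,\infty)$, extended to $\infty$ by its limit. Then
\begin{equation}\label{eq:icx}
  \E\,\varphi\bigg(\sum_{j\geq1}g(w_j)\bigg)
  \leq\E\,\varphi\bigg(g(1)+\sum_{j\geq1}g(w_j^*)\bigg).
\end{equation}
\end{theorem}

\begin{proof}
Let $\rho$ be the measure on $(0,1]$ such that $\rho((y,1])$ is the right derivative of $g$ at $y\in(0,1)$. Then $g(w)=\int(w\wedge x)\rho(\ddr x)$, and in particular $\int x\rho(\ddr x)=g(1)$. Integrating \eqref{eq:path} with respect to $\rho$ gives
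\begin{equation}\label{eq:Y}
  \sum_{j\geq1}g(w_j)\leq g(1)+Y,\qquad
  Y=\iint\Indic\big(\xi(t)\leq v\big)\,\Lambda(\ddr t,\ddr v),
\end{equation}
where $\Lambda$ is the nonrandom measure on $(0,\infty)^2$ with density $v^{-1}\int x\Indic(x<v\edr^{-vt})\rho(\ddr x)$.

Let $Y^*$ be defined as $Y$, with the constant speed $\xi$ in place of $\xi(t)$. We have
$$
  x\int_x^\infty\Indic(\xi\leq v)\,\tau(v)\frac{\ddr v}{v}
  =\int_0^\infty\big(\xi\edr^{-\xi t}\wedge x\big)\,\ddr t
  \leq\sum_{j\geq1}(w_j^*\wedge x).
$$
Indeed, both integrals equal $1$ if $\xi\leq x$, and both equal $x(1+\log(\xi/x))/\xi$ otherwise. The inequality holds because $w_j^*=\int_{j-1}^j\xi\edr^{-\xi t}\ddr t$. Integrating with respect to $\rho$,
\begin{equation}\label{eq:Ystar}
  Y^*\leq\sum_{j\geq1}g(w_j^*).
\end{equation}
Since $\xi(t)$ has the law of $\xi$ for each $t$, Tonelli's theorem gives $\E(Y)=\E(Y^*)$. Taking $g=g_n$ in \eqref{eq:Y} and \eqref{eq:Ystar} proves \eqref{eq:upper}.

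For \eqref{eq:icx} we use the usual argument for comonotone sums, cf.\ \citet{MN79}. Write $\xi=Q(V)$, where $Q$ is the quantile function of $\xi$ and $V$ is uniform on $(0,1)$. Fix $c\geq0$ and let $\alpha=\Prob(Y>c)$. For all $t$ and $v$,
$$
  \Prob\big(\xi(t)\leq v,\,Y>c\big)\leq\alpha\wedge\Prob(\xi\leq v)=\Prob(\xi\leq v,\,V\leq\alpha).
$$
Integration with respect to $\Lambda$ yields
$$
  \E(Y-c)_+=\E(Y;Y>c)-c\alpha\leq\E(Y^*-c;V\leq\alpha)\leq\E(Y^*-c)_+ .
$$
The function $y\mapsto\varphi(g(1)+y)$ is a constant plus a positive mixture of the functions $(y-c)_+$ with $c\geq0$. Hence $\E\varphi(g(1)+Y)\leq\E\varphi(g(1)+Y^*)$, and \eqref{eq:icx} follows from \eqref{eq:Y} and \eqref{eq:Ystar}.
\end{proof}

\begin{remark}
The comparison of $Y$ with $Y^*$ needs only $\Prob(\xi_j\leq v)\leq\Prob(\xi\leq v)$. So Theorem \ref{th:upper} remains true for unequal marginals, provided that each $W_j$ is stochastically larger than $p$.
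\end{remark}

\begin{example}\label{ex:pim}
Take the priors \eqref{eq:pim}. Proposition 1 and Theorem 2 of \citet{DMP22} state that $\E(K_n^*)$ equals the right-hand sides below. By Theorem \ref{th:upper}, as $n\to\infty$,
\begin{align*}
  \sup_{\C(\pi_0)}\E(K_n)&=\frac12(\log n)^2+o(\log n),\\
  \sup_{\C(\pi_m)}\E(K_n)&=\frac{(\log n)^{m+2}}{(m+2)!}
  +\gamma\frac{(\log n)^{m+1}}{(m+1)!}+o\big((\log n)^{m+1}\big),\qquad m\geq1 .
\end{align*}
Thus no change of dependence can raise the leading term, or keep it and raise the second.

Every exponent $\beta\in(1,m+2]$ occurs in $\C(\pi_m)$. To see this, write $\pi_m=\pi'+\pi''$ with
$$
  \pi'(\ddr p)=\frac{(\log1/p)^{\beta-2}}{m!}\,\Indic(p<1/\edr)\,\ddr p .
$$
With probability equal to the mass of $\pi'$, use the geometric process with prior proportional to $\pi'$. Otherwise use iid length variables with law proportional to $\pi''$. By \citet[Remark 2]{DMP22}, the prior density $(\log1/p)^{\beta-2}/\Gamma(\beta-1)$ gives $\E(K_n^*)\sim(\log n)^\beta/\Gamma(\beta+1)$. By \eqref{eq:KN}, the values $p\geq1/\edr$ contribute $O(\log n)$ to this mean, and the iid component also contributes $O(\log n)$. The mixture therefore has $\E(K_n)\sim(\log n)^\beta/(m!\,\beta(\beta-1))$.
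\end{example}

The additive constant in Theorem \ref{th:upper} cannot be reduced.

\begin{proposition}\label{prop:sharp}
For every $c<1$ there exist $n$, a distribution $\pi$ with two atoms, and a stationary law in $\C(\pi)$ such that $\E(K_n)>\E(K_n^*)+c$.
\end{proposition}

\begin{proof}
Fix an integer $k\geq2$ with $1-1/k>c$, and set
$$
  \delta=\frac1{2k(k+1)},\qquad
  a=(1-k\delta)\frac{\log n}{k},\qquad b=(1+\delta)\frac{\log n}{k}.
$$
Let $\xi$ equal $a$ with probability $1/k$ and $b$ otherwise. We have $kb=(1+\delta)\log n$ and $(k+1)a=(1+\frac1{2k})\log n$. So \eqref{eq:cut} gives, as $n\to\infty$,
$$
  \E(K_n^*)\leq\Big(1-\frac1k\Big)k+\frac1k(k+1)+o(1)=k+\frac1k+o(1).
$$
Now let $J$ be uniform on $\{1,\ldots,k\}$. Put $\xi_j=a$ if $j\equiv J$ modulo $k$, and $\xi_j=b$ otherwise. This sequence is stationary with the required marginal, and $S_k=a+(k-1)b=(1-\delta/k)\log n$ for every value of $J$. Each of $w_1,\ldots,w_{k+1}$ is therefore at least $(1-\edr^{-a})n^{\delta/k-1}$. By \eqref{eq:gn}, $\E(K_n)\geq k+1-o(1)$, and it suffices to take $n$ large.
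\end{proof}

\section{Lower bound and the Dickman subordinator}
\label{sec:4}

In this section we assume $\mu<\infty$. Without this assumption there is no lower bound of order $\log n$, since \eqref{eq:KN} and the elementary renewal theorem give $\E(K_n)=o(\log n)$ for iid length variables with $\mu=\infty$.

Define the upper quantile function of $\xi$ and its primitive by
$$
  \sigma(s)=\inf\{y\geq0:\Prob(\xi>y)\leq s\},\qquad M(s)=\int_0^s\sigma(r)\,\ddr r,\qquad s>0,
$$
and put $M(s)=0$ for $s\leq0$. The function $\sigma$ is nonincreasing, right-continuous, positive on $(0,1)$ and zero on $[1,\infty)$. If $V$ is uniform on $(0,1)$, then $\sigma(V)$ has the law of $\xi$, so $M(1)=\mu$. For every event $A$ and every $j$,
\begin{equation}\label{eq:HL}
  \E(\xi_j;A)\leq\int_0^\infty\big(\Prob(\xi>y)\wedge\Prob(A)\big)\,\ddr y=M(\Prob(A)).
\end{equation}

Let $(Z_t)_{t\geq0}$ be the driftless subordinator whose L\'evy measure gives mass $\sigma(s)$ to $(s,\infty)$. It exists because $\sigma$ is integrable; see \citet[Chapter III]{Ber96} for background. Let $U(\ddr s)=\int_0^\infty\Prob(Z_t\in\ddr s)\,\ddr t$ be its potential measure, write $U(s)=U([0,s])$, and set
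\begin{equation}\label{eq:kappa}
  \kappa=\int_0^\infty\E(1-Z_t)_+\,\ddr t=\int_{[0,1]}(1-s)\,U(\ddr s)=\int_0^1U(s)\,\ddr s .
\end{equation}
The next lemma is proved in the \hyperref[appn]{Appendix}. Its two identities are standard.

\begin{lemma}\label{lemma:U}
The function $U(s)$ is finite, and
\begin{align}
  \int_{[0,y)}\sigma(y-s)\,U(\ddr s)&=1\qquad\text{for almost every }y>0,\label{eq:conv1}\\
  \int_{[0,\infty)}M(y-s)\,U(\ddr s)&=y\qquad\text{for every }y\geq0.\label{eq:conv2}
\end{align}
Moreover $1/(2\mu)<\kappa\leq1/\mu$, and $\kappa=1/\mu$ if and only if $\pi$ is a point mass.
\end{lemma}

\begin{example}\label{ex:Dickman}
Let $\pi=\mathrm{be}(1,\theta)$, the marginal of the Dirichlet process. Then $\xi$ is exponential with mean $\mu=1/\theta$, and $\sigma(s)=\theta^{-1}\log(1/s)$ on $(0,1)$. The process $(Z_{\theta t})_{t\geq0}$ has L\'evy measure $s^{-1}\ddr s$ on $(0,1)$, so it is the Dickman subordinator. Its density at time $t$ equals $\edr^{-\gamma t}s^{t-1}/\Gamma(t)$ for $0<s\leq1$ \citep[Theorem 1.1]{CSZ19}. Integrating $1-s$ against this density gives
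$$
  \kappa=\theta\int_0^\infty\frac{\edr^{-\gamma t}}{\Gamma(t+2)}\,\ddr t\approx0.7565\,\theta .
$$
\end{example}

We first solve the extremal problem for the passage time. The result is a counterpart of the elementary renewal theorem for arbitrarily dependent steps.

\begin{proposition}\label{prop:passage}
Let $\mu<\infty$. Under every law in $\C(\pi)$, $\E T(u)\geq\kappa u$ for all $u>0$. Moreover,
$$
  \inf_{\C(\pi)}\E N(u)\sim\kappa u,\qquad u\to\infty .
$$
\end{proposition}

\begin{proof}
Let $T=T(u)$ and $F(t)=\Prob(T\leq t)$. After enlarging the probability space, there is a uniform variable $V$ such that $T$ is almost surely the $V$-quantile of $F$. Then $\{T>t\}=\{V>F(t)\}$ up to a null set. For $0\leq s\leq1$, multiply the identity $u=\int_0^\infty\xi(t)\Indic(T>t)\,\ddr t$ by $\Indic(V\leq1-s)$ and take means. By \eqref{eq:HL},
$$
  u(1-s)=\int_0^\infty\E\big(\xi(t);\,F(t)<V\leq1-s\big)\,\ddr t
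  \leq\int_0^\infty M\big(1-F(t)-s\big)\,\ddr t .
$$
Integrating over $[0,1]$ with respect to $U(\ddr s)$ and using \eqref{eq:conv2},
$$
  \kappa u\leq\int_0^\infty(1-F(t))\,\ddr t=\E T(u)\leq\E N(u).
$$

We now construct laws that approach this bound. By the elementary renewal theorem there is a constant $C_0$, depending only on $\pi$, such that
\begin{equation}\label{eq:C0}
  \E N(u)\leq C_0u\qquad\text{for all $u\geq1$, when the $\xi_j$ are iid.}
\end{equation}
Let $D(t)=\inf\{s\geq0:U(s)>t\}$. This function is nondecreasing and maps Lebesgue measure on $[0,\infty)$ to $U$. Fix $\varepsilon>0$, and put $a=(1+\varepsilon)u$ and $b=\lceil aU(1)\rceil$. With a single uniform variable $V$, define
\begin{equation}\label{eq:rotation}
  \xi_j=\sigma\big(\langle V-D(j/a)\rangle\big),\qquad j=1,\ldots,b .
\end{equation}
Let the $\xi_j$ with $j>b$ be iid copies of $\xi$, independent of $V$. Each $\langle V-D(j/a)\rangle$ is uniform, so this defines a law in $\C(\pi)$.

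Condition on $V=y$, where $y\in(0,1)$ satisfies \eqref{eq:conv1}, and let $t_y=U([0,y))$. We have $D(t)<y$ exactly when $t<t_y$. The function $h(t)=\sigma(y-D(t))$ is nondecreasing on $[0,t_y)$, and its integral over that interval is $1$ by \eqref{eq:conv1}. Let $k$ be the largest integer with $k<at_y$, so that $k\leq aU(y)\leq b$. As $u\to\infty$,
$$
  \frac{S_k}{a}=\frac1a\sum_{j=1}^kh(j/a)\geq\int_0^{k/a}h(t)\,\ddr t\longrightarrow1 .
$$
Hence $S_k\geq u$, and so $N(u)\leq aU(y)$, for all large $u$.

The event $A_u=\{N(u)>aU(V)\}$ depends only on $V$, because $aU(V)\leq b$. By the preceding paragraph and dominated convergence, $\Prob(A_u)\to0$. On $A_u$ we bound $N(u)$ by $b$ plus the number of steps that the iid part needs to cover a distance $u$. By \eqref{eq:kappa} and \eqref{eq:C0},
$$
  \E N(u)\leq a\,\E U(V)+\Prob(A_u)(b+C_0u)=(1+\varepsilon)\kappa u+o(u).
$$
Since $\varepsilon$ is arbitrary, the proof is complete.
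\end{proof}

Without the shift $D(j/a)$, formula \eqref{eq:rotation} would define the geometric process. There the largest speeds always go to the same realizations, even after these have passed the level $u$. The shift hands those speeds to the realizations that are about to pass it.

\begin{theorem}\label{th:lower}
Let $\pi$ be a distribution on $(0,1)$ with $\mu<\infty$, and let $\kappa$ be as in \eqref{eq:kappa}. Then
\begin{equation}\label{eq:inf}
  \inf_{\C(\pi)}\E(K_n)\sim\kappa\log n,\qquad n\to\infty .
\end{equation}
When the law is not allowed to depend on $n$,
\begin{equation}\label{eq:single}
  \min_{\C(\pi)}\ \liminf_{n\to\infty}\frac{\E(K_n)}{\log n}=\kappa,
  \qquad
  \min_{\C(\pi)}\ \limsup_{n\to\infty}\frac{\E(K_n)}{\log n}=\frac1\mu ,
\end{equation}
and both minima are attained.
\end{theorem}

\begin{proof}
The upper bound in \eqref{eq:inf} follows from \eqref{eq:KN} and Proposition \ref{prop:passage}. For the lower bound we need a truncated form of that proposition. Take any law in $\C(\pi)$, any $u\geq1$ and any integer $k\geq1$. Replace the $\xi_j$ with $j>k$ by iid copies of $\xi$ that are independent of the first $k$ terms. The new law is again in $\C(\pi)$. By Proposition \ref{prop:passage}, \eqref{eq:C0} and Markov's inequality, the original $N(u)$ satisfies
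$$
  \kappa u\leq\E\big(N(u)\wedge k\big)+C_0u\,\Prob\big(N(u)>k\big)
  \leq\Big(1+\frac{C_0u}{k}\Big)\E\big(N(u)\wedge k\big).
$$
Insert this in \eqref{eq:NK}, with $u=(1-2\varepsilon)\log n$ and $k=\lceil C_0u/\varepsilon\rceil$. Since $\Prob(p<n^{-\varepsilon})\to0$, we obtain
$$
  \E(K_n)\geq\Big(\frac{1-2\varepsilon}{1+\varepsilon}\,\kappa-o(1)\Big)\log n
$$
uniformly over $\C(\pi)$. This proves \eqref{eq:inf}, and shows that every lower limit in \eqref{eq:single} is at least $\kappa$.

To attain $\kappa$ with one law, we join independent finite blocks. Suppose that the first $r-1$ blocks have been chosen and have total length $\ell$. By Proposition \ref{prop:passage}, we can choose $n_r\geq r+1$ with $\ell+2\leq r^{-1}\log n_r$, and a sequence $(\xi_j')$ with the required marginal whose passage index $N'=N'(\log n_r)$ satisfies $\E(N')\leq(\kappa+r^{-1})\log n_r$. Its partial sums $S_j'$ tend to infinity, so there is an integer $k$ with $n_r\E(\edr^{-S_k'})\leq1$. Let the $r$th block be $(\xi_1',\ldots,\xi_k')$. Whatever the later blocks are, \eqref{eq:cut} at the index $\ell+(N'\wedge k)$ gives
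$$
  \E(K_{n_r})\leq\ell+\E(N')+n_r\E\big(\edr^{-S'_{N'}}+\edr^{-S_k'}\big)
  \leq\ell+\E(N')+2\leq\Big(\kappa+\frac2r\Big)\log n_r .
$$
The resulting law belongs to $\C(\pi)$ and has lower limit $\kappa$.

It remains to prove the second identity in \eqref{eq:single}. For iid length variables the upper limit is at most $1/\mu$, by \eqref{eq:KN} and the elementary renewal theorem. Conversely, fix a law in $\C(\pi)$ and a finite number $A>\limsup\E(K_n)/\log n$. The function $\Phi(t)=\E\sum_j(1-\edr^{-tw_j})$ satisfies $\Phi(t)\leq t$. It also satisfies $\Phi(t)\leq\E(K_{\lceil t\rceil})\leq A\log t+C$ for all $t\geq1$ and some constant $C$. For $0<\lambda<1$ we therefore have
$$
  \E\sum_{j\geq1}w_j^\lambda
  =\frac{\lambda}{\Gamma(1-\lambda)}\int_0^\infty\Phi(t)\,t^{-\lambda-1}\ddr t
  \leq\frac{\lambda}{\Gamma(1-\lambda)}\Big(\frac1{1-\lambda}+\frac{A}{\lambda^2}+\frac C\lambda\Big).
$$
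Hence $\limsup_{\lambda\to0}\lambda\,\E\sum_jw_j^\lambda\leq A$. On the other hand,
$w_j^\lambda=W_j^\lambda\edr^{-\lambda S_{j-1}}\geq\edr^{-\lambda S_{j-1}}-(1-W_j^\lambda)$,
so Jensen's inequality gives
$$
  \E(w_j^\lambda)\geq\edr^{-\lambda\mu(j-1)}-\E(1-p^\lambda).
$$
Fix $R>0$, sum over $j\leq R/\lambda$, multiply by $\lambda$ and let $\lambda\to0$. Since $\E(1-p^\lambda)\to0$, we find $A\geq(1-\edr^{-R\mu})/\mu$. Letting $R\to\infty$ gives $A\geq1/\mu$, as required.
\end{proof}

\begin{remark}
If $\pi$ is nonatomic, then $\sigma$ is strictly decreasing on $(0,1)$, and each $\xi_j$ in \eqref{eq:rotation} determines $V$. The law that attains $\kappa$ is then that of a time-inhomogeneous Markov chain. So it defines a Markov stick-breaking process in the sense of \citet{GLMP26}.

A stationary law cannot go below $1/\mu$, even along a subsequence. Indeed, by the ergodic theorem $S_j/j$ converges almost surely to a variable $\Xi$ with mean $\mu$, and so $N(u)/u\to1/\Xi$. Apply \eqref{eq:NK} with $k=\lceil u/\varepsilon\rceil$, and let first $n\to\infty$ and then $\varepsilon\to0$. This gives $\liminf\E(K_n)/\log n\geq\E(1/\Xi)\geq1/\mu$.
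\end{remark}

\appendix

\section*{Appendix}\label{appn}

\subsection*{Proof of Theorem \ref{th:path}}

Put $z_j=\edr^{-S_j}/x$ and $d_j=z_{j-1}-z_j=w_j/x$. Note that $z_j$ decreases to zero and that $\log(z_{j-1}/z_j)=\xi_j$. For $v>x$ let
$$
  L(v)=\log(v/x)=v\tau(v),\qquad B(v)=\int_0^{\tau(v)}\Indic\big(\xi(t)>v\big)\,\ddr t .
$$
Both $\sum_jd_j$ and $\int_x^\infty\tau(v)\,\ddr v/v$ equal $1/x$. Since $d_j\wedge1=d_j-(d_j-1)_+$, inequality \eqref{eq:path} is equivalent to
\begin{equation}\label{eq:goal}
  \int_x^\infty vB(v)\,\frac{\ddr v}{v^2}\leq1+\sum_{j\geq1}(d_j-1)_+ .
\end{equation}

\medskip
\noindent{\it Step 1: a bound for fixed $v$.}
Fix $v>x$. For $k\geq0$ let
$$
  A_k=\sum_{\ell\leq k}\xi_\ell\Indic(\xi_\ell>v),\qquad R_k=\sum_{\ell\leq k}(v-\xi_\ell)_+ .
$$
If $\tau(v)\leq k$, then $vB(v)\leq v\,\#\{\ell\leq k:\xi_\ell>v\}\leq A_k$. If $\tau(v)>k$, then
$$
  vB(v)\leq L(v)-v\,\#\{\ell\leq k:\xi_\ell\leq v\}=A_k+L(v)-S_k-R_k .
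$$
In both cases $vB(v)\leq A_k+(L(v)-S_k-R_k)_+$.

Let $j=j(v)$ be the index with $S_{j-1}<L(v)\leq S_j$, or equivalently $1/z_{j-1}<v\leq1/z_j$. Use the last bound with $k=j-1$ if $\xi_j>v$, and with $k=j$ otherwise. Since $L(v)-S_{j-1}=\log(vz_{j-1})$, we get
\begin{equation}\label{eq:fixedv}
  vB(v)\leq\sum_{\ell<j}\xi_\ell\Indic(\xi_\ell>v)
  +\Indic(\xi_j>v)\big(\log(vz_{j-1})-R_{j-1}\big)_+ .
\end{equation}

\medskip
\noindent{\it Step 2: dividing the bound among the indices.}
For $j\geq1$ define
$$
  a_j(v)=\int_{z_j}^{z_{j-1}}\Indic(1/z<v<\xi_j)\,\frac{\ddr z}{z}.
$$
This equals $\xi_j\Indic(\xi_j>v)$ if $j<j(v)$, and $\log(vz_{j-1})\Indic(\xi_j>v)$ if $j=j(v)$. Call the index $j$ \emph{critical} if
$$
  \xi_jz_j<1<\xi_jz_{j-1}.
$$
Let $i$ be the first critical index, with $i=\infty$ if there is none. For critical $j>i$ put
$$
  b_j(v)=\Indic(1/z_{j-1}<v<\xi_j)\,\big(\log(vz_{j-1})-v+\xi_i\big)_+ ,
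$$
and for all other $j$ put $b_j=a_j$. We claim that
\begin{equation}\label{eq:divide}
  vB(v)\leq\sum_{j\geq1}b_j(v),\qquad v>x .
\end{equation}
For $\ell<j(v)$ we have $b_\ell(v)=\xi_\ell\Indic(\xi_\ell>v)$. This is clear when $b_\ell=a_\ell$, and for critical $\ell$ both sides vanish because $\xi_\ell<1/z_\ell<v$. For $j=j(v)$, the last term in \eqref{eq:fixedv} is at most $b_j(v)$, because $R_{j-1}\geq0$ always and $R_{j-1}\geq v-\xi_i$ when $j>i$. All the $b_j$ are nonnegative, so \eqref{eq:divide} follows.

\medskip
\noindent{\it Step 3: integration over $v$.}
Let $I_j=\int_x^\infty b_j(v)\,\ddr v/v^2$. Whenever $b_j=a_j$, Tonelli's theorem gives
$$
  I_j=\int_{z_j}^{z_{j-1}}\Big(z-\frac1{\xi_j}\Big)_+\frac{\ddr z}{z}.
$$
This is $0$ if $\xi_jz_{j-1}\leq1$, and it is $d_j-1$ if $\xi_jz_j\geq1$. Hence
\begin{equation}\label{eq:I1}
  I_j\leq(d_j-1)_+\qquad\text{if $j$ is not critical.}
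\end{equation}
If $i=\infty$, then \eqref{eq:divide} and \eqref{eq:I1} prove \eqref{eq:goal}. Assume that $i<\infty$. For the first critical index,
\begin{equation}\label{eq:I2}
  I_i=d_i-1+\int_{z_i}^{z_{i-1}}\Big(\frac1{\xi_i}-z\Big)_+\frac{\ddr z}{z}
  \leq(d_i-1)_++1-\xi_iz_i .
\end{equation}

Now let $j>i$ be critical. Write $z=z_{j-1}$ and $f(v)=\log(vz)-v$. Then
$$
  I_j\leq\int_{1/z}^{\xi_j}f(v)_+\frac{\ddr v}{v^2}+\xi_i\Big(z-\frac1{\xi_j}\Big).
$$
The last term is at most $\xi_id_j$, because $z_j<1/\xi_j$. We show that the integral is at most $(d_j-1)_+$. The function $f$ is concave, and it is negative at both endpoints, since $f(1/z)=-1/z$ and $f(\xi_j)=\log(\xi_jz_j)$. So either the integral is zero, or $f$ is positive exactly on an interval $(v_1,v_2)$ with $1/z<v_1<v_2<\xi_j$ and $f(v_1)=f(v_2)=0$. A primitive of $f(v)/v^2$ is $-(1+\log(vz))/v-\log v$. In the second case the integral is therefore
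$$
  \frac1{v_1}-\frac1{v_2}-\log\frac{v_2}{v_1}\leq\frac1{v_1}-\frac1{v_2}.
$$
Moreover $z=\edr^{v_1}/v_1\geq1+1/v_1$ and $z_j=z\edr^{-\xi_j}\leq z\edr^{-v_2}=1/v_2$, so that $1/v_1-1/v_2\leq d_j-1$. We have shown that
\begin{equation}\label{eq:I3}
  I_j\leq(d_j-1)_++\xi_id_j\qquad\text{if $j>i$ is critical.}
\end{equation}

Finally, $\sum_{j>i}d_j=z_i$. Adding \eqref{eq:I1}, \eqref{eq:I2} and \eqref{eq:I3} over the indices gives
$$
  \sum_{j\geq1}I_j\leq\sum_{j\geq1}(d_j-1)_++(1-\xi_iz_i)+\xi_iz_i
  =1+\sum_{j\geq1}(d_j-1)_+ .
$$
Together with \eqref{eq:divide}, this proves \eqref{eq:goal}.
\hfill\qed

\subsection*{Proof of Lemma \ref{lemma:U}}

The Laplace exponent of $Z$ is $\psi(\lambda)=\lambda\int_0^\infty\edr^{-\lambda s}\sigma(s)\,\ddr s$, which is positive for $\lambda>0$. Thus
$$
  \int_{[0,\infty)}\edr^{-\lambda s}\,U(\ddr s)=\int_0^\infty\edr^{-t\psi(\lambda)}\,\ddr t=\frac1{\psi(\lambda)},
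$$
and $U(s)$ is finite. As a function of $y$, the left-hand side of \eqref{eq:conv1} has Laplace transform $1/\lambda$, so it equals $1$ almost everywhere. Integrating \eqref{eq:conv1} from $0$ to $y$ gives \eqref{eq:conv2}.

For $t>0$ the variable $Z_t$ has mean $\mu t$. It is unbounded, being infinitely divisible and nondegenerate. Hence $\E(1-Z_t)_+>1-\mu t$, and integration over $0<t<1/\mu$ gives $\kappa>1/(2\mu)$.

The function $M$ is concave on $[0,1]$ with $M(0)=0$ and $M(1)=\mu$, so $M(s)\geq\mu s$ on that interval. By \eqref{eq:conv2},
$$
  1=\int_{[0,1]}M(1-s)\,U(\ddr s)\geq\mu\kappa .
$$
If $\pi$ is a point mass, then $M$ is linear on $[0,1]$ and equality holds. Otherwise $M(s)>\mu s$ for all $s\in(0,1)$. In that case $U$ gives positive mass to $(0,1)$, for if it did not, \eqref{eq:conv2} would read $U(\{0\})M(y)=y$ on $[0,1]$ and $M$ would be linear. So the inequality is strict.
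\hfill\qed

\end{document}
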